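\documentclass[reqno,10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\sA}{\mathscr A}
\newcommand{\sK}{\mathscr K}
\newcommand{\sP}{\mathscr P}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\en}[1]{[\![#1]\!]}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Self-excitation in the 2D Navier--Stokes equations]
{Self-Excitation and Identifiability in the 2D Navier--Stokes Equations with Steady Band-Limited Forcing}
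\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Identifying several dissipation coefficients of a fluid from one trajectory requires that the trajectory excite several length scales. We show that the nonlinearity supplies this excitation. Consider the Navier--Stokes equations on the two-dimensional torus, possibly with drag and hyperviscosity, driven by a time-independent trigonometric polynomial of any size. Every solution, and every invariant measure, obeys a dichotomy. Either it is asymptotically confined to the convex hull of the forced wavevectors, or its energy above wavenumber $K$ is at least $\exp(-K^\alpha)$ for every $\alpha>5/3$ and all large $K$. The energy is measured by its upper limit in time for a solution, and by its mean for a measure. In particular, an unconfined flow cannot have a Gaussian dissipation range. We deduce a necessary and sufficient condition for persistent excitation of every order. We also show that finitely many Fourier modes of one unconfined solution determine any finite number of dissipation coefficients in a compact admissible set, with Lipschitz stability and with no knowledge of the initial state. The number of modes depends on the solution and on the admissible set. For Kolmogorov forcing, the only asymptotically confined solutions are those that converge to the laminar state.
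\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Models of two-dimensional and geophysical flows often contain several dissipative terms at once: a linear drag, a viscosity, and one or more hyperviscosities. Their coefficients have to be fitted to data, which typically consist of the large scales of a single trajectory. Such a fit can succeed only if the trajectory responds differently to the different terms. A flow that lives on one Fourier shell cannot distinguish drag from viscosity, however long it is observed.

In system identification this requirement is called \emph{persistent excitation} \cite{AB}. For linear systems it can be read off from the input, which must contain at least as many frequencies as there are parameters \cite{BS}. A turbulent flow, by contrast, is commonly driven by a steady force at a single wavenumber. Any further excitation must come from the nonlinearity. Martinez, Strikwerda and Wan \cite{MSW} recently developed an excitation theory for the viscosity of the two-dimensional (2D) Navier--Stokes equations (NSE). Their work raises two questions: whether excitation can be established \emph{a priori} beyond special stationary flows, and what happens when several parameters are unknown. We address both for steady band-limited forces.

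We work with mean-free vorticities on $\TT^2=\RR^2/2\pi\ZZ^2$ and consider
\begin{equation}\label{eq:nse}
 \partial_t\om+\{\psi,\om\}+d_\theta(-\Delta)\om=g,\qquad \Delta\psi=\om,\qquad
 d_\theta(\lambda)=\sum_{j=0}^m\theta_j\lambda^j .
\end{equation}
Here $\{\psi,\om\}=\partial_1\psi\,\partial_2\om-\partial_2\psi\,\partial_1\om$, and the velocity is $u=(-\partial_2\psi,\partial_1\psi)$. The following assumptions hold throughout:
\begin{equation}\label{eq:standing}
\begin{gathered}
 m\ge1,\qquad \theta_j\ge0,\qquad \theta_1>0,\\
 g\text{ is a real, mean-free, time-independent trigonometric polynomial.}
\end{gathered}
\end{equation}
The NSE are the case $d_\theta(\lambda)=\nu\lambda$. No restriction is placed on the size of $g$.

We write $\|\cdot\|$ for the $L^2$ norm, $P_K$ for the projection onto wavenumbers $|k|\le K$, and $Q_K=I-P_K$. Let $\sP$ be the convex hull of the origin and the Fourier support of $g$, and let $\Pi$ be the projection onto the modes in $\sP$. A trajectory is \emph{confined} if $\om(t)=\Pi\om(t)$ for all $t$. It is \emph{asymptotically confined} if $\|(I-\Pi)\om(t)\|\to0$ as $t\to\infty$.

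\subsection{Main Results}
The central result, Theorem \ref{thm:main}, says that a flow which does not settle into $\sP$ reaches arbitrarily small scales, with a quantitative bound. If a solution is not asymptotically confined, or an invariant probability measure $\mu$ is not carried by the range of $\Pi$, then, respectively,
\begin{equation}\label{eq:intro}
 \limsup_{t\to\infty}\|Q_Ku(t)\|^2\ge e^{-K^\alpha},\qquad
 \int\|Q_Ku\|^2\,d\mu\ge e^{-K^\alpha},
\end{equation}
for every $\alpha>5/3$ and all $K$ beyond a threshold that depends on $\alpha$ and on the flow. No genericity or randomness is assumed.

This has the following consequences.
\begin{enumerate}
\item A bounded complete trajectory with finitely many active modes is confined.
\item A solution is persistently exciting of every order if and only if none of its limit trajectories is confined (Theorem \ref{thm:PE}).
\item Suppose a solution is not asymptotically confined, and $\theta$ is known to lie in a compact admissible set. Then finitely many of its modes determine $\theta$, whatever the value of $m$, with a Lipschitz estimate in terms of the long-time observation error (Theorem \ref{thm:ident}).
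\item If $g$ is an eigenfunction of the Laplacian, as in Kolmogorov flow, the only confined bounded complete trajectory is the laminar state (Proposition \ref{prop:kol}). One forced wavenumber therefore suffices for any number of dissipation coefficients, unless the flow converges to that state.
\end{enumerate}

The proof takes place in the complexified torus. If $\om$ has no zeros on a translate $\TT^2+iy$, then
\begin{equation}\label{eq:casimir}
 \int_{\TT^2+iy}\frac{\{\psi,\om\}}{\om}\,dx=0 .
\end{equation}
Thus advection does not change the mean of $\log|\om|$ on that translate. A single unforced mode that dominates there must decay at its linear rate, which is impossible on the attractor. This argument excludes very rapid decay of the spectrum, but not all Gaussian rates, because at slower rates no single mode need dominate.

In that regime we show that a Fourier truncation of $\om$ is, on a suitable tube, a modulated plane wave. We construct an infinitely long path on one of its complex level curves that avoids the zeros of the modulation. Along this path dissipation forces the stream function to drift linearly. This contradicts the boundedness of a periodic function.

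The results have three limitations. We do not expect $5/3$ to be optimal, and we do not prove the exponential lower bound that one expects. The number of modes in (3) is not explicit. Finally, we verify excitation in the classical sense, and do not verify the particular numerical threshold of \cite{MSW}.

\subsection{Parameter Estimation, Finite-Mode Flows, and the Dissipation Range}

\subsubsection{Parameter estimation}
Carlson, Hudson and Larios \cite{CHL} proposed a nudging algorithm for the viscosity. Martinez \cite{M} proved its convergence under a non-degeneracy condition. Biswas and Hudson \cite{BH} gave conditions under which finitely many modes of a trajectory on the attractor determine the viscosity. The dichotomy of \cite{MSW} concerns the same single parameter on a finite time window.

Several parameters are recovered numerically, for the Kuramoto--Sivashinsky equation, in \cite{PWM}. The recent analysis \cite{ABT} of a Leray-$\alpha$ model is conditional on hypotheses on the signal, and lists their derivation as open. The zero--one law of \cite{BHOT} concerns almost every input. Here the force is prescribed and every trajectory is treated.

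\subsubsection{Finite-mode flows}
The closest earlier rigidity theorem is due to Elgindi, Hu and \v Sver\'ak \cite{EHS}. They showed that a 2D Euler flow with finitely many modes is stationary, with Fourier support on a line or a circle. Kishimoto and Yoneda \cite{KY} treated three dimensions, including viscosity, and \cite{Cyl} treats the cylinder. Finite-mode solutions under eigenfunction forcing also arise in the study of solutions with constant energy and enstrophy \cite{TZ}.

The rigidity theorems just cited are qualitative and examine the interactions of extreme modes. Our argument uses the dissipation instead. This is what allows a force, and what gives a rate.

\subsubsection{The dissipation range}
For the far dissipation range of three-dimensional turbulence, Kraichnan \cite{Kr} predicted an exponential spectrum, while Gaussian laws were proposed in \cite{To,SR}. Exponential tails correspond to complex singularities \cite{FM,BFPRT}.

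For the 2D NSE with band-limited forcing, spatial analyticity \cite{FT} gives $\|Q_Ku\|\le Ce^{-cK}$ on the attractor. This upper bound is compatible with both laws. In a related direction, Nikov and Tolomeo \cite{NT} prove that the Navier--Stokes and heat evolutions of certain Gaussian measures are mutually singular. We know of no earlier lower bound of the type \eqref{eq:intro} that holds for every unconfined invariant measure of a steadily forced flow.

Several classical ideas enter the proof. The mean of $\log|\om|$ on $\TT^2+iy$ is the Ronkin function \cite{PR}. The reduction to a modulated wave is in the spirit of Wiman--Valiron theory \cite{Hay}. Integrating the dissipation along a level curve is a complex analogue of the Prandtl--Batchelor argument \cite{Ba}.

\section{Mathematical Preliminaries}

Fourier coefficients are normalized by $\om=\sum_k\om_ke^{ik\cdot x}$. The dot product on $\CC^2$ is bilinear. We write $D(\zeta,r)$ for an open disc in $\CC$, and $D(r)=D(0,r)$. Integrals over subsets of $\CC^n$ are with respect to Lebesgue measure. The \emph{size} of a finite family of discs is the sum of their radii.

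\subsection{Well-posedness}
An \emph{admissible set} is a compact set $\sA\subset\RR^{m+1}$ of parameters satisfying \eqref{eq:standing}. Let $\sK_\theta$ denote the set of solutions of \eqref{eq:nse} that are defined and bounded in $L^2$ on all of $\RR$.

\begin{Prop}\label{prop:wp}
Let $\sA$ be admissible and $\theta\in\sA$. Each mean-free $\om(0)\in L^2$ generates a unique global solution. For $t>0$ it is smooth, and real-analytic in $t$ with values in $H^2$. For every $s$ there is $C_s=C_s(\sA,g)$ such that
\[
 \limsup_{t\to\infty}\|\om(t)\|_{H^s}\le C_s ,
\]
and elements of $\sK_\theta$ obey this bound at all times. There is $\delta>0$ such that all elements of $\sK_\theta$ extend holomorphically to $|\Im t|\le8\delta$, with a common bound in $H^2$.
\end{Prop}

For the NSE this is classical \cite{CF,Te}, and the proofs carry over. The additional dissipative terms are nonnegative in every $H^s$ energy estimate. Time analyticity follows by contraction in $H^2$ on a small sector, from the bounds
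\[
 \|e^{-td_\theta(-\Delta)}\|_{H^1\to H^2}\le C(\theta_1\Re t)^{-1/2},\qquad
 \|\{\Delta^{-1}\om,\om'\}\|_{H^1}\le C\|\om\|_{H^2}\|\om'\|_{H^2}.
\]
By analytic continuation, \eqref{eq:nse} holds mode by mode for complex $t$.

If $t_n\to\infty$, a subsequence of $\om(t_n+\cdot)$ converges locally uniformly in every $H^s$ to an element of $\sK_\theta$. We call such a limit a \emph{limit trajectory} of $\om$. A solution is asymptotically confined exactly when all its limit trajectories are confined.

The map $\om\mapsto\om(0)$ is a homeomorphism from $\sK_\theta$ onto the global attractor, which carries every invariant probability measure. We may therefore regard such a measure as a shift-invariant measure on $\sK_\theta$.

\subsection{Ensembles}
We treat solutions and measures together. An \emph{ensemble} is either a nonempty shift-invariant set $\mathscr S\subset\sK_\theta$, or a shift-invariant probability measure $\mu$ on $\sK_\theta$. For a bounded Borel function $X$ on $\sK_\theta$ we put, respectively,
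\[
 \en X=\sup_{\mathscr S}|X|\qquad\text{or}\qquad \en X=\Big(\int|X|^2\,d\mu\Big)^{1/2}.
\]
This is a monotone, shift-invariant seminorm. Monotonicity gives a selection principle:
\begin{equation}\label{eq:select}
 \text{if $X,Y\ge0$ and $\en X>\en Y$, then $X>Y$ for some trajectory.}
\end{equation}
The ensemble is \emph{unconfined} if $\en{\om_k(0)}>0$ for some $k\notin\sP$.

The quantities $\en{\om_k(t)}$ and $\en{\|Q_K\om(t)\|}$ depend only on $\Im t$. Each is the norm of a bounded holomorphic function with values in a Banach space. By the three-lines theorem, each is log-convex in $\Im t$ or vanishes identically.

\subsection{Inequalities}
We need the following form of Cartan's estimate; see \cite{Le}.

\begin{Lem}\label{lem:cartan}
Let $\ell\ge2$, and let $f$ be holomorphic on $D(40)$ with $|f|\le e^\ell$ and $|f(0)|\ge e^{-\ell}$. The following hold with absolute constants.
\begin{enumerate}
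\item[(i)] On $D(12)$ we have $f(\zeta)=e^{\chi(\zeta)}\prod_{j=1}^n(\zeta-\zeta_j)$, where $n\le C\ell$ and $|\Re\chi|+|\chi'|\le C\ell$.
\item[(ii)] Outside a family of discs of size at most $1/300$, every $\zeta\in D(10)$ satisfies $|f(\zeta)|\ge e^{-C\ell}$, and $|f'/f|\le C\ell\log\ell$ on $D(\zeta,c/\ell)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\zeta_j$ be the zeros in $D(20)$. Jensen's formula gives $n\le C\ell$. The maximum principle on $D(30)$ gives $\Re\chi\le\ell$ on $D(20)$, and $\Re\chi(0)\ge-C\ell$. Harnack's inequality proves (i).

For (ii) we may assume $n\ge1$. Let $a=1/1500$. Consider all discs $D(\zeta,aj/n)$, $1\le j\le n$, that contain at least $j$ of the zeros. Any disjoint subfamily has size at most $a$. By Vitali's lemma, their centers are covered by a family of size at most $5a$. At any other point the $j$th nearest zero is at distance at least $aj/n$. The product in (i) then has modulus at least $(a/e)^n$. Within distance $a/(2n)$ of the point, its logarithmic derivative is at most $Cn(1+\log n)$.
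\end{proof}

\section{Spectral Tail Analysis}

Fix $\theta$, an unconfined ensemble, and $\alpha\in(5/3,2)$. Write $d=d_\theta$. In Sections \ref{sec:trunc} and \ref{sec:packet} we suppose that
\begin{equation}\label{eq:hyp}
 \en{\|Q_K\om(0)\|}\le e^{-10KT},\qquad T:=K^{\alpha-1},
\end{equation}
for some large $K$. Thus $K=T^\gamma$ with $\gamma=1/(\alpha-1)\in(1,3/2)$. Constants may depend on $g$, $\theta$, $\alpha$ and the ensemble, but not on $K$.

\subsection{Truncation}\label{sec:trunc}
Put
\[
 \Om=P_K\om,\qquad \Psi=P_K\psi,\qquad G=\partial_t\Om+\{\Psi,\Om\}+d(-\Delta)\Om .
\]
These are trigonometric polynomials, so they are defined for all $z=x+iy\in\CC^2$. Let $h(y)=\max_{k\in\sP}(-k\cdot y)$, a nonnegative Lipschitz function.

\begin{Lem}\label{lem:trunc}
If $K$ is large, $|\Im t|\le3\delta$ and $|y|\le T$, then $\en{G_q(t)}e^{-q\cdot y}\le Ce^{h(y)}$ for all $q\in\ZZ^2$.
\end{Lem}

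\begin{proof}
The bound holds for the coefficients of $g$. From \eqref{eq:nse},
\[
 G-g=P_{2K}\big(\{\Psi,\Om\}-\{\psi,\om\}\big)-\big(\partial_t+d(-\Delta)\big)(P_{2K}-P_K)\om .
\]
Since $\{\psi,\om\}=\operatorname{div}(u\om)$, each coefficient of $G-g$ is at most $CK^{2m}(\|Q_K\om\|+\|\partial_tQ_K\om\|)$. Log-convexity and \eqref{eq:hyp} give $\en{\|Q_K\om(t)\|}\le Ce^{-5KT}$ for $|\Im t|\le4\delta$. Cauchy's formula gives the same bound for the time derivative when $|\Im t|\le3\delta$. Only $|q|\le2K$ occurs, and for these $e^{-q\cdot y}\le e^{2KT}$.
\end{proof}

\subsection{Reduction to a Wave Packet}\label{sec:packet}
We next find a tube on which $\Om$ is a plane wave times a controlled envelope, and on which $G$ is negligible.

\begin{Lem}\label{lem:packet}
If $K$ is large, there are numbers $R\ge cT^{1-\gamma/2}$ and $\kappa\in[c,CR^\gamma]$ with the following property. For each $\lambda\in[1,cR]$ there are $b_0\in[-\delta,\delta]$, $y_0\in\RR^2$, $\beta\in\RR$, $M>0$, and $k\in\ZZ^2$ with $\kappa/5\le|k|\le C\kappa$, such that the functions
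\[
 (\Theta,\Gamma)(\tau,z)=M^{-1}e^{i\beta\rho\tau-ik\cdot z}\,(\Om,G)(ib_0+\rho\tau,\,iy_0+z),\qquad \rho:=\delta/R,
\]
have Fourier coefficients satisfying $\en{\Theta_0(\tau)}=1$ for real $\tau$, and
\begin{equation}\label{eq:window}
 \en{\Theta_j(\tau)}\le e^{C\kappa\lambda^2/R-\lambda|j|},\qquad
 \en{\Gamma_j(\tau)}\le e^{-\kappa R/4-\lambda|j|}
\end{equation}
for $j\in\ZZ^2$ and $|\Im\tau|\le\lambda$.
\end{Lem}

\begin{proof}
Let $a_q(b)=\log\en{\om_q(ib)}$, so that $a_q\le C$. Define
\[
 v(b,y)=\max_{|q|\le K}\big(a_q(b)-q\cdot y\big),\qquad V(r)=\max_{|y|\le r}\big(v(0,y)-h(y)\big).
\]
The function $v$ is convex. Some $k_*\notin\sP$ has $a_{k_*}(0)>-\infty$. Separating $k_*$ from $\sP$ by a line gives $V(r)\ge c_0r$ for $r\ge r_0$, with $c_0,r_0>0$ independent of large $K$. Also $V(T)\le2T^{1+\gamma}$.

\emph{Choice of scale.} Let $R_n=4^{-n}T$. If $V(R_{i-1})>64V(R_i)$ for $1\le i\le n$, then
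\[
 V(R_n)\le2T^{\gamma-2}R_n^3 .
\]
By induction on $n$ and the lower bound for $V$, this forces $R_n^2\ge\frac12c_0T^{2-\gamma}$. Hence there is a first $n\ge1$ with $V(R_{n-1})\le64V(R_n)$. Put $R=R_n$ and $\kappa=V(R)/R$. Then
\[
 cT^{1-\gamma/2}\le R\le T/4,\qquad V(4R)\le64\kappa R,\qquad V(R)\le V(4R)\le2(4R)^{1+\gamma}.
\]
In particular $c_0\le\kappa\le CR^\gamma$.

\emph{Choice of base point.} Let $y_*$ attain $V(R)$. On the ball of radius $R$ in $\RR^3$ put $F(s,y)=v(\rho s,y_*+y)$. By convexity,
\[
 v(b,y)\le\tfrac12v(2b,0)+\tfrac12v(0,2y)\le C\kappa R\qquad(|b|\le\delta,\ |y|\le2R).
\]
Thus $F\le C\kappa R$, while $F(0)=\kappa R+h(y_*)\ge0$. It follows that $F$ is $C\kappa$-Lipschitz on the ball of radius $R/2$. So there is $c_1>0$ such that the cube $[-2c_1R,2c_1R]^3$ lies in that ball and
\begin{equation}\label{eq:large}
 F(s,y)\ge h(y_*+y)+\kappa R/2\quad\text{on this cube.}
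\end{equation}

Let $3\lambda\le c_1R$, and consider the sum of second differences
\[
 \sum_{i=1}^3\big(F(p+3\lambda e_i)+F(p-3\lambda e_i)-2F(p)\big).
\]
Along each segment in direction $e_i$ across $[-c_1R,c_1R]^3$, the integral of the $i$th term is at most $C\kappa\lambda^2$, by the Lipschitz bound. Hence the sum is at most $C\kappa\lambda^2/R$ at some point $p$ of this smaller cube.

Let $(b_0,y_0)$ be the corresponding argument of $v$, and let $M=e^{v(b_0,y_0)}$. Let $k$ attain the maximum defining $v(b_0,y_0)$, and let $\beta$ be a subgradient of $a_k$ at $b_0$. The affine function
\[
 A(b,y)=\log M+\beta(b-b_0)-k\cdot(y-y_0)
\]
supports $v$ at $(b_0,y_0)$. Therefore $|k|+\rho|\beta|\le C\kappa$. Since $a_k\le C$ and $|y_0|\le2R$, \eqref{eq:large} gives $|k|\ge\kappa/5$.

\emph{The estimates.} The convex function $v-A$ is nonnegative. In the variables of $F$, it is therefore at most $C\kappa\lambda^2/R$ at the six points $p\pm3\lambda e_i$, and so on their convex hull. In particular this bound holds for $|b-b_0|\le\rho\lambda$ and $|y-y_0|\le\lambda$.

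Let $q=k+j$, and choose $y=y_0-\lambda j/|j|$, or $y=y_0$ if $j=0$. For $|q|\le K$ we get
\[
 a_q(b)-q\cdot y_0\le\log M+\beta(b-b_0)+C\kappa\lambda^2/R-\lambda|j| .
\]
This is the first bound in \eqref{eq:window}. With the same $y$, Lemma \ref{lem:trunc} and \eqref{eq:large} give
\[
 \en{\Gamma_j(\tau)}\le Ce^{C\kappa\lambda-\kappa R/2-\lambda|j|}.
\]
This gives the second bound when $\lambda\le cR$ with $c$ small. The normalization of $\Theta_0$ follows from the choice of $M$ and $k$.
\end{proof}

Let $D_k$ be the differential operator with symbol $j\mapsto d(|k+j|^2)$. Wherever $\Theta\ne0$, the definition of $G$ reads
\begin{equation}\label{eq:packet}
 \frac{\{\Psi,\Om\}}{\Om}=i\beta-\frac1\rho\frac{\partial_\tau\Theta}{\Theta}-\frac{D_k\Theta}{\Theta}+\frac\Gamma\Theta ,
\end{equation}
with the left side evaluated at $(ib_0+\rho\tau,iy_0+z)$.

\subsection{Long Level Curves}
The next lemma does not involve the equation, and its constants are absolute.

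\begin{Lem}\label{lem:path}
There is $C_1$ with the following property. Let $L\ge3$ and $\Lambda=L\log L$. Let $\Theta(\tau,z)$ be holomorphic on $\{|\tau|<60,\ |\Im z|<60\}$ and $2\pi\ZZ^2$-periodic in $z$, with
\[
 |\Theta|\le e^L,\qquad \max_{x\in\TT^2}|\Theta(0,x)|\ge1 .
\]
Let $k\in\ZZ^2$ satisfy $|k|\ge C_1\Lambda^3$, and put $\hat k=k/|k|$. Then there are $\tau_0\in D(1)$ and a piecewise smooth curve $z:[0,\infty)\to\{|\Im z|\le3\}$ such that:
\begin{enumerate}
\item[(i)] $e^{ik\cdot z(s)}\Theta(\tau_0,z(s))$ is constant;
\item[(ii)] at every point $(\tau_0,z(s))$, and for every multi-index $a$,
\begin{equation}\label{eq:regular}
 |\Theta|\ge e^{-CL},\qquad |\partial_\tau\Theta|\le C\Lambda^4|\Theta|,\qquad |\partial_z^a\Theta|\le C_a\Lambda^{2|a|}|\Theta|;
\end{equation}
\item[(iii)] $\zeta(s)=\hat k^\perp\cdot z(s)$ satisfies $|\zeta'|=1$ and $\limsup_{s\to\infty}|\zeta(s)|/s\ge1/2$.
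\end{enumerate}
\end{Lem}

\begin{proof}
After a real translation we have $|\Theta(0,0)|\ge1$. Use the coordinates $z=\sigma\hat k+\zeta\hat k^\perp$, so that $k\cdot z=|k|\sigma$. Then $\Theta$ is holomorphic for $(\tau,\sigma,\zeta)\in D(40)^3$. Let $w=c_2\Lambda^{-2}$, where the small constant $c_2$ is fixed in Step 2. The constants in Step 1 do not depend on it.

\emph{Step 1: choice of a time and a slab.}
Apply Lemma \ref{lem:cartan}(i) in the variable $\tau$, with $\ell=2L-\log|\Theta(0,\sigma,\zeta)|$. It gives $\int_{D(1)}|\partial_\tau\Theta/\Theta|\le C\ell$. By the sub-mean value inequality, the mean of $\ell$ over $D(10)^2$ is at most $2L$. Likewise, the nonnegative function $L-\log|\Theta(\tau,0,0)|$ has mean at most $L$ over $D(1)$. By Chebyshev's inequality there is $\tau_0\in D(1)$ such that $\phi=\Theta(\tau_0,\cdot)$ and $W=(\partial_\tau\Theta/\Theta)(\tau_0,\cdot)$ satisfy
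\[
 |\phi(0,0)|\ge e^{-CL},\qquad \int_{D(10)^2}|W|\le CL .
\]

For $\xi\in[-1,1]$ let $I_\xi=[-6,6]+i\xi$, and define
\[
 S_\xi(\zeta)=\sup_{\sigma\in I_\xi}\ \max_{|\sigma'-\sigma|\le w}\ \log\left|\frac{\phi(\sigma',\zeta)}{\phi(\sigma,\zeta)}\right|\ \ge0 .
\]
Apply Lemma \ref{lem:cartan}(i) in the variable $\sigma$, with $\ell(\zeta)=2L-\log|\phi(0,\zeta)|$. The mean of $\ell(\zeta)$ over $D(10)$ is at most $CL$. If $\sigma_j(\zeta)$ are the zeros, then
\begin{align*}
 S_\xi(\zeta)&\le C\ell(\zeta)w+\sum_j\log\Big(1+\frac{w}{|\xi-\Im\sigma_j(\zeta)|}\Big),\\
 \min_{\sigma\in I_\xi}\log|\phi(\sigma,0)|&\ge-CL-\sum_j\log^+\frac1{|\xi-\Im\sigma_j(0)|}.
\end{align*}
Averaging in $\xi$ and using Chebyshev's inequality again, we fix $\xi$ so that
\begin{gather}
 |\phi(\sigma,0)|\ge e^{-CL}\quad\text{for all }\sigma\in I_\xi,\label{eq:a}\\
 \int_{D(10)}S_\xi\le CLw\log(1/w),\label{eq:b}\\
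 \int_{D(10)^2\cap\{|\Im\sigma-\xi|\le w\}}|W|\le CLw.\label{eq:c}
\end{gather}

\emph{Step 2: every complex line with $\Im\sigma=\xi$ has a small exceptional set.}
Fix $\sigma\in I_\xi$. We remove from $D(9)$ three families of discs, each of size at most $1/300$.

The first is given by \eqref{eq:a} and Lemma \ref{lem:cartan}(ii). Outside it,
\begin{equation}\label{eq:line}
 |\phi(\sigma,\zeta)|\ge e^{-CL},\qquad |\partial_\zeta\phi(\sigma,\zeta)|\le C\Lambda|\phi(\sigma,\zeta)|.
\end{equation}
Moreover $|\phi(\sigma,\cdot)|\le e|\phi(\sigma,\zeta)|$ on $D(\zeta,2r)$, where $r=c/\Lambda$.

The second covers the points $\zeta$ at which $\int_{D(\zeta,2r)}S_\xi>r^2$. A maximal $4r$-separated set of such points has at most $r^{-2}\int_{D(10)}S_\xi$ elements. By \eqref{eq:b}, discs of radius $5r$ about them form a cover of size at most
\[
 Cr^{-1}Lw\log(1/w)\le Cc_2\log(1/c_2).
\]
We fix $c_2$ so that this is at most $1/300$ and $w\le r$.

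The third covers the points at which $\int_{D(\sigma,w)\times D(\zeta,2r)}|W|>C'Lwr$. By \eqref{eq:c} and the same argument, its size is at most $C/C'$. We take $C'=300C$.

Let $\zeta\in D(9)$ lie outside all three families, and let $(\sigma',\zeta')\in D(\sigma,w)\times D(\zeta,r)$. Subharmonicity gives
\[
 \log|\phi(\sigma',\zeta')|\le\frac1{\pi r^2}\int_{D(\zeta',r)}\big(\log|\phi(\sigma,\cdot)|+S_\xi\big)\le\log|\phi(\sigma,\zeta)|+2 .
\]
By the Schwarz lemma,
\begin{equation}\label{eq:schwarz}
 |\phi/\phi(\sigma,\zeta)-1|\le\tfrac12\quad\text{on }D(\sigma,w/20)\times D(\zeta,r/20).
\end{equation}
So $W$ is holomorphic on this smaller bidisc. If $|\sigma'-\sigma|\le w/40$, the mean value property gives
\[
 |W(\sigma',\zeta)|\le \frac{CL}{wr}\le C\Lambda^4 .
\]
Together with Cauchy's estimates for $\phi$, this proves \eqref{eq:regular} at $(\tau_0,\sigma',\zeta)$.

Every point of $\RR^2$ is within distance $5$ of the period lattice. Periodicity therefore yields the following statement.

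\smallskip
\noindent$(*)$ \emph{For every $\sigma\in\RR+i\xi$ and $n\in\ZZ$ there is a union $E(\sigma,n)$ of open discs, of size at most $1/100$, with this property: for $\zeta\in D(n,4)\setminus E(\sigma,n)$, the bounds \eqref{eq:line} and \eqref{eq:schwarz} hold, and \eqref{eq:regular} holds at $(\tau_0,\sigma',\zeta)$ whenever $|\sigma'-\sigma|\le w/40$.}
\smallskip

Two discs whose closures meet lie in one disc whose radius is at most the sum of theirs. We may thus assume that the discs of $E(\sigma,n)$ have disjoint closures.

\emph{Step 3: construction of the curve.}
Let $\sigma^0=i\xi$, and choose $\zeta^0\in D(1/10)\setminus E(\sigma^0,0)$. The curve starts at $(\sigma^0,\zeta^0)$ at time $s_0=0$. Suppose it has been built up to time $s_n\le2n$, and that we have $\sigma^n\in\RR+i\xi$ with
\begin{equation}\label{eq:induct}
 |\sigma(s_n)-\sigma^n|\le w/100,\qquad \zeta^n:=\zeta(s_n)\in D(n,1/10)\setminus E(\sigma^n,n).
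\end{equation}
Put $\sigma^{n+1}=\Re\sigma(s_n)+i\xi$. Choose $\zeta^{n+1}\in D(n+1,1/10)$ outside both $E(\sigma^n,n)$ and $E(\sigma^{n+1},n+1)$. Join $\zeta^n$ to $\zeta^{n+1}$ by a segment, and replace each chord of a disc of $E(\sigma^n,n)$ by a boundary arc. This gives a unit-speed path $\zeta(s)$, $s_n\le s\le s_{n+1}$, of length at most $2$.

As long as $|\sigma-\sigma^n|\le w/40$, statement $(*)$ shows that the logarithmic $\sigma$-derivative of $e^{i|k|\sigma}\phi(\sigma,\zeta(s))$ is $i|k|+O(\Lambda^2)$, which is nonzero. The implicit function theorem then continues $\sigma(s)$ so that (i) holds. Write
\[
 \phi(\sigma(s),\zeta(s))=\phi(\sigma^n,\zeta(s))\cdot\frac{\phi(\sigma(s),\zeta(s))}{\phi(\sigma^n,\zeta(s))}.
\]
A continuous logarithm of the first factor changes by at most $C\Lambda$, by \eqref{eq:line}. One of the second factor changes by at most $2$, by \eqref{eq:schwarz}. Moreover $e^{-CL}\le|\phi|\le e^L$ on the whole curve built so far. Hence (i) implies
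\[
 |\sigma(s)-\sigma(s_n)|\le C\Lambda/|k|,\qquad |\Im\sigma(s)-\xi|\le CL/|k| .
\]
The second bound compares moduli at times $s$ and $0$, so it does not deteriorate with $n$.

If $C_1$ is large, both bounds are at most $w/1000$. Thus $\sigma(s)$ stays strictly within $w/40$ of $\sigma^n$, and the continuation reaches $s_{n+1}$. Also $|\sigma(s_{n+1})-\sigma^{n+1}|\le w/500$, so \eqref{eq:induct} holds for $n+1$. Property (iii) follows from $s_n\le2n$ and $|\zeta^n-n|<1/10$.
\end{proof}

\subsection{Main Theorem}

\begin{Thm}\label{thm:main}
Assume \eqref{eq:standing}, and let $\alpha>5/3$. Every unconfined ensemble satisfies
\begin{equation}\label{eq:main}
 \en{\|Q_Ku(0)\|}^2\ge e^{-K^\alpha}\qquad\text{for all sufficiently large }K .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] every solution of \eqref{eq:nse} is either asymptotically confined, or satisfies
\[
 \limsup_{t\to\infty}\|Q_Ku(t)\|^2\ge e^{-K^\alpha}\quad\text{for all sufficiently large }K;
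\]
\item[(b)] every invariant probability measure $\mu$ is either carried by the range of $\Pi$, or satisfies
\[
 \int\|Q_Ku\|^2\,d\mu\ge e^{-K^\alpha}\quad\text{for all sufficiently large }K.
\]
\end{enumerate}
\end{Thm}

Applying \eqref{eq:main} to the shifts of a single trajectory gives the following.

\begin{Cor}\label{cor:finite}
If $\om\in\sK_\theta$ is not confined, then $\om_k\not\equiv0$ for infinitely many $k$.
\end{Cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statement (b) is a case of \eqref{eq:main}. For (a), apply \eqref{eq:main} to the shifts of a limit trajectory that is not confined.

On $\sK_\theta$ we have $\|Q_K\om\|^2\le\|Q_Ku\|\,\|\nabla\om\|\le C\|Q_Ku\|$. Hence
\[
 \en{\|Q_Ku(0)\|}^2\ge c\,\en{\|Q_K\om(0)\|}^4 .
\]
Since $\alpha>5/3$ is arbitrary, it suffices to show that \eqref{eq:hyp} fails for all large $K$, for each $\alpha\in(5/3,2)$.

Suppose instead that \eqref{eq:hyp} holds along a sequence $K\to\infty$. Take $R$ and $\kappa$ from Lemma \ref{lem:packet}, so that $R\to\infty$. For any choice of $\lambda$, the resulting $k$ is nonzero, and
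\[
 d_k:=d(|k|^2)\ge\theta_1|k|^2\ge c\kappa^2 .
\]
We distinguish two cases, using a large constant $\lambda_0$ that is fixed in the first.

\emph{Case 1: $\kappa\le R/\lambda_0^2$.}
Take $\lambda=(R/\kappa)^{1/2}$, so that $\lambda_0\le\lambda\le CR^{1/2}$. Then $\en{\Theta_j(\tau)}\le Ce^{-\lambda|j|}$. Let $\tau_1=2/(\rho d_k)$, which is at most $C\lambda^2$. Put $X_0=|\Theta_0(0)|$, $X_1=|\Theta_0(-\tau_1)|$, and
\[
 Y=\sup_{-\tau_1\le\tau\le0}\Big(\sum_{j\ne0}(1+|j|)^{2m}|\Theta_j(\tau)|+\sum_j|\Gamma_j(\tau)|\Big).
\]
The supremum of a holomorphic function on a segment is bounded by the integral of its modulus over the unit neighborhood of the segment. So \eqref{eq:window} and Minkowski's inequality give
\[
 \en Y\le C\lambda^2e^{-\lambda}+CRe^{-cR}.
\]

Let $B$ be a large constant, depending only on $\theta$. We fix $\lambda_0$ so that $B\en Y<1/2$ for large $R$. Since $\en{X_0}=\en{X_1}=1$, the principle \eqref{eq:select} provides a trajectory with
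\begin{equation}\label{eq:pick}
 X_0>\tfrac12X_1+BY .
\end{equation}
For this trajectory, let $[\tau',0]\subset[-\tau_1,0]$ be the maximal interval on which $|\Theta_0|\ge X_0/2$. There $|\Theta/\Theta_0-1|\le2/B$ on $\TT^2$, so $\Om$ has no zeros on $\TT^2+iy_0$. The left side of \eqref{eq:packet} then has mean zero, as in \eqref{eq:casimir}, because it equals
\[
 \partial_1\big(\Psi\,\partial_2\Om/\Om\big)-\partial_2\big(\Psi\,\partial_1\Om/\Om\big).
\]

Let $J(\tau)$ be the mean of $\log|\Theta(\tau,\cdot)|$ over $\TT^2$, so that $J=\log|\Theta_0|+O(1/B)$. Take the real part of the mean of \eqref{eq:packet}. Since $d(|k+j|^2)\le(1+|j|)^{2m}d_k$ and $d_k\ge\theta_1$, we find
\[
 J'(\tau)=-\rho d_k\big(1+O(1/B)\big)\le-\tfrac12\rho d_k=-1/\tau_1 .
\]
Therefore $|\Theta_0(\tau)|\ge X_0\exp\big(|\tau|/\tau_1-O(1/B)\big)$ on $[\tau',0]$. For $B$ large this forces $\tau'=-\tau_1$ and $X_1>2X_0$, contradicting \eqref{eq:pick}.

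\emph{Case 2: $\kappa>R/\lambda_0^2$.}
Now $\kappa\to\infty$. Take $\lambda=100$. Let $Y$ and $Y'$ be the suprema of $|\Theta|$ and $|\Gamma|$ on $\{|\tau|<60,\ |\Im z|<60\}$. As in Case 1, \eqref{eq:window} gives
\[
 \en Y\le N_1:=Ce^{C\kappa/R},\qquad \en{Y'}\le N_2:=Ce^{-\kappa R/4}.
\]
By \eqref{eq:select}, some trajectory satisfies $|\Theta_0(0)|>Y/(3N_1)+Y'/(3N_2)$. For this trajectory divide $\Theta$ and $\Gamma$ by $|\Theta_0(0)|$, which preserves \eqref{eq:packet}. Then
\[
 \max_{\TT^2}|\Theta(0,\cdot)|\ge1,\qquad |\Theta|\le e^L,\qquad |\Gamma|\le3N_2,\qquad\text{where }3\le L\le C\kappa/R .
\]

Since $\kappa\le CR^\gamma$, we have $L\le C\kappa^{1-1/\gamma}=C\kappa^{2-\alpha}$. The hypothesis $\alpha>5/3$ means $2-\alpha<1/3$. With $\Lambda=L\log L$, it follows that
\begin{equation}\label{eq:small}
 \Lambda^3=o(|k|),\qquad \rho^{-1}\Lambda^4\le C\kappa L^3\log^4L=o(d_k).
\end{equation}
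So Lemma \ref{lem:path} applies.

Along its curve, \eqref{eq:regular} and the nonnegativity of the $\theta_j$ give $D_k\Theta/\Theta=d_k(1+O(\Lambda^2/|k|))$. By \eqref{eq:small}, $\rho^{-1}\partial_\tau\Theta/\Theta=o(d_k)$. Finally $|\Gamma/\Theta|\le Ce^{CL-\kappa R/4}=o(1)$. As $\beta$ is real, $|i\beta-d_k|\ge d_k$. Thus \eqref{eq:packet} and \eqref{eq:regular} yield
\[
 \frac{\{\Psi,\Om\}}{\Om}=(i\beta-d_k)(1+o(1)),\qquad \frac{\hat k\cdot\nabla\Om}{\Om}=i|k|(1+o(1)),
\]
uniformly along the curve as $K\to\infty$.

Let $p(s)=\Psi(ib_0+\rho\tau_0,\,iy_0+z(s))$. Since $\Om$ is constant along the curve,
\[
 p'(s)=-\frac{\{\Psi,\Om\}}{\hat k\cdot\nabla\Om}\,\zeta'(s)=p_*(1+o(1))\zeta'(s),\qquad p_*:=\frac{d_k-i\beta}{i|k|}\ne0 .
\]
Fix $K$ so large that the $o(1)$ term is at most $1/4$ in modulus. Then
\[
 |p(s)-p(0)|\ge|p_*|\big(|\zeta(s)-\zeta(0)|-s/4\big),
\]
which is unbounded by Lemma \ref{lem:path}(iii). But $\Psi$ is a trigonometric polynomial and $|\Im z(s)|\le3$, so $p$ is bounded. This contradiction completes the proof.
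\end{proof}

\begin{Rmk}
For the NSE, Theorem \ref{thm:main} can be combined with the exponential upper bound of \cite{FT}. If the mean energy above $K$ of an unconfined invariant measure has the form $\exp(-K^{a+o(1)})$, then $1\le a\le5/3$. Moreover, for $\alpha>5/3$ and all large $K$, the annulus $K<|k|\le K^\alpha$ carries positive mean energy.
\end{Rmk}

\begin{Rmk}
The exponent comes from the condition $|k|\ge C_1\Lambda^3$ in Lemma \ref{lem:path}. The level curve drifts by about $\Lambda/|k|$ in each step, and this must be less than the slab width $w\sim\Lambda^{-2}$. The relation $\Delta\psi=\om$ plays no part in that lemma, so it may offer room for improvement.
\end{Rmk}

\section{Persistent Excitation and Identifiability}

Equation \eqref{eq:nse} is linear in $\theta$, with regressors $(-\Delta)^j\om$. For $\vartheta\in\RR^{n+1}$ put $d_\vartheta(\lambda)=\sum_{j=0}^n\vartheta_j\lambda^j$. We call a solution \emph{persistently exciting of order $n$} if for every $\tau>0$ there are $N$ and $c>0$ such that
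\begin{equation}\label{eq:PE}
 \int_t^{t+\tau}\|P_Nd_\vartheta(-\Delta)\om(s)\|^2\,ds\ge c|\vartheta|^2\qquad\text{for all }t\ge1,\ \vartheta\in\RR^{n+1}.
\end{equation}
That is, the Gramian of the observed regressors is uniformly positive on every window of length $\tau$.

\begin{Thm}\label{thm:PE}
Assume \eqref{eq:standing}. A solution of \eqref{eq:nse} is persistently exciting of every order if and only if none of its limit trajectories is confined.
\end{Thm}

\begin{proof}
Suppose $\om(t_i+\cdot)$ converges to a confined trajectory. Choose a nonzero polynomial $d_\vartheta$ that vanishes at $|k|^2$ for every $k\in\sP\cap\ZZ^2$. The integral in \eqref{eq:PE} at $t=t_i$ then tends to zero, for every $N$.

Conversely, suppose \eqref{eq:PE} fails for some $n$ and $\tau$. Then there are $N_i\to\infty$, $t_i\ge1$ and unit vectors $\vartheta^i\to\vartheta$ along which the integral tends to zero. After passing to a subsequence, $\om(t_i+\cdot)$ converges to a solution $\bar\om$, which is either a shift of $\om$ or a limit trajectory. We have $d_\vartheta(|k|^2)\bar\om_k=0$ on $(0,\tau)$ for every $k$, and hence at all times by analyticity.

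A nonzero polynomial has finitely many roots, so $\bar\om$ has finitely many active modes. In either case $\om$ has a limit trajectory with finitely many active modes. It is confined, by Corollary \ref{cor:finite}.
\end{proof}

For identifiability, one unconfined limit trajectory is enough. The high-mode estimate below is that of Foias and Prodi \cite{FP}; compare \cite{BH} for the case of the viscosity alone.

\begin{Thm}\label{thm:ident}
Assume \eqref{eq:standing}, and let $\sA\subset\RR^{m+1}$ be admissible. Let $\om$ solve \eqref{eq:nse} with $\theta\in\sA$, and suppose it is not asymptotically confined. Then there are $N$ and $C$, depending on $\om$, $g$ and $\sA$, with the following property. For every $\theta'\in\sA$ and every solution $\om'$ with parameter $\theta'$, the same force, and arbitrary initial datum,
\begin{equation}\label{eq:lip}
 |\theta'-\theta|\le C\limsup_{t\to\infty}\|P_N(\om'(t)-\om(t))\| .
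\end{equation}
In particular, if $P_N\om'=P_N\om$ on some nonempty open time interval, then $\theta'=\theta$.
\end{Thm}

\begin{proof}
Fix $t_n\to\infty$ such that $\om(t_n+\cdot)$ converges to a trajectory $\bar\om$ that is not confined. By Corollary \ref{cor:finite} there are $k_0,\dots,k_m$ of distinct lengths with $\bar\om_{k_i}\not\equiv0$. Fix $\chi_i\in C_c^\infty(\RR;\CC)$ with $\int\chi_i\bar\om_{k_i}\,dt=1$. These choices do not depend on $N$, $\theta'$ or $\om'$, and neither do the constants below.

Along a subsequence, $\om'(t_n+\cdot)$ converges to some $\bar\om'\in\sK_{\theta'}$. Put $w=\bar\om'-\bar\om$, $\vartheta=\theta'-\theta$ and $X=\sup_t\|w(t)\|$. Let $\eta$ be the upper limit in \eqref{eq:lip}, so that $\sup_t\|P_Nw\|\le\eta$. We have
\begin{equation}\label{eq:diff}
 \partial_tw+d_{\theta'}(-\Delta)w+\operatorname{div}\big(\bar u'w+(\bar u'-\bar u)\bar\om\big)=-d_\vartheta(-\Delta)\bar\om .
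\end{equation}
By Proposition \ref{prop:wp}, the divergence term and the right side are bounded in $H^{-1}$ by $CX$ and $C|\vartheta|$, respectively.

Test \eqref{eq:diff} with $Q_Nw$. Since $\theta'_1$ is bounded below on $\sA$,
\[
 \frac d{dt}\|Q_Nw\|^2+cN^2\|Q_Nw\|^2\le C(X+|\vartheta|)^2 .
\]
As $w$ is bounded on $\RR$, this gives $X\le\eta+C(X+|\vartheta|)/N$. For large $N$, therefore,
\begin{equation}\label{eq:high}
 X\le2\eta+C|\vartheta|/N .
\end{equation}

Next multiply the $k_i$th Fourier coefficient of \eqref{eq:diff} by $\chi_i$, and integrate by parts in time. This yields $|d_\vartheta(|k_i|^2)|\le CX$ for $0\le i\le m$. The Vandermonde matrix of the numbers $|k_i|^2$ is invertible, so $|\vartheta|\le CX$. Together with \eqref{eq:high}, this proves \eqref{eq:lip} for large $N$. The last assertion follows by time analyticity.
\end{proof}

\begin{Rmk}
The true parameter may have vanishing entries. For example, suppose the data come from a solution of the NSE that is not asymptotically confined. Then an exact fit of its first $N$ modes within $\sA$ must return the true viscosity, zero drag and zero hyperviscosities.
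\end{Rmk}

\section{On the Sharpness of the Excitation Criterion}

We now suppose that
\begin{equation}\label{eq:kol}
 -\Delta g=\lambda_fg,\qquad g\ne0 .
\end{equation}
This includes Kolmogorov and cellular forcing. The \emph{laminar state} is the stationary solution $\om_*=g/d_\theta(\lambda_f)$. The next proof uses the combination of energy and enstrophy from \cite{Mar,CFM}.

\begin{Prop}\label{prop:kol}
Under \eqref{eq:standing} and \eqref{eq:kol}, the only confined element of $\sK_\theta$ is $\om_*$.
\end{Prop}

\begin{proof}
Let $\om\in\sK_\theta$ be confined, and put $Z=\sum_k(\lambda_f|k|^{-2}-1)|\om_k|^2$. The weights are nonnegative on $\sP$ and vanish on the Fourier support of $g$. The nonlinearity conserves both energy and enstrophy. Hence
\[
 Z'=-2\sum_kd_\theta(|k|^2)(\lambda_f|k|^{-2}-1)|\om_k|^2\le-2\theta_1Z .
\]
Since $Z$ is nonnegative and bounded on $\RR$, it vanishes. Thus $\psi=-\om/\lambda_f$, and the equation reduces to $\partial_t\om+d_\theta(\lambda_f)\om=g$. Its only solution bounded on $\RR$ is $\om_*$.
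\end{proof}

\begin{Cor}\label{cor:kol}
Assume \eqref{eq:standing} and \eqref{eq:kol}.
\begin{enumerate}
\item[(i)] The lower bounds of Theorem \ref{thm:main} hold for every solution that does not converge to $\om_*$, and for every invariant probability measure other than the point mass at $\om_*$.
\item[(ii)] If $\liminf_{t\to\infty}\|\om(t)-\om_*\|>0$, then $\om$ is persistently exciting of every order. Otherwise it is not persistently exciting even of order $1$.
\item[(iii)] Let $\theta$ be an interior point of an admissible set $\sA$. Then \eqref{eq:lip} holds for some $N$ and $C$ if and only if $\om$ does not converge to $\om_*$.
\end{enumerate}
\end{Cor}

\begin{proof}
By Proposition \ref{prop:kol}, a solution is asymptotically confined exactly when it converges to $\om_*$. It has a confined limit trajectory exactly when the lower limit in (ii) vanishes. An invariant measure carried by the range of $\Pi$ is carried by confined trajectories, and so is the point mass at $\om_*$. The positive assertions now follow from Theorems \ref{thm:main}, \ref{thm:PE} and \ref{thm:ident}.

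For the negative assertion in (ii), take $d_\vartheta(\lambda)=\lambda-\lambda_f$. For (iii), suppose $\om(t)\to\om_*$. Choose $\theta'\in\sA$ with $\theta'\ne\theta$ and $d_{\theta'}(\lambda_f)=d_\theta(\lambda_f)$, and take $\om'=\om_*$. The right side of \eqref{eq:lip} then vanishes for every $N$.
\end{proof}

\begin{Rmk}
Both alternatives occur for the NSE with $g=F\cos(k_fx_2)$. If $k_f=1$, the laminar state attracts every solution \cite{Mar}. If $k_f\ge2$, it becomes unstable as $F/\nu^2$ grows \cite{MS}, and secondary stationary flows bifurcate from it \cite{Yu}. Corollary \ref{cor:kol} applies to each of these. It applies equally to periodic and chaotic flows, about whose dynamics nothing further needs to be known.
\end{Rmk}

\begin{thebibliography}{99}

\bibitem{ABT} D. A. F. Albanez, M. J. Benvenutti and J. Tian, \emph{Parameter recovery for the modified Leray-alpha model via continuous data assimilation}, arXiv:2611.20895.

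\bibitem{AB} K. J. \AA str\"om and T. Bohlin, \emph{Numerical identification of linear dynamic systems from normal operating records}, Proc. IFAC Symposium on Self-Adaptive Systems, Teddington, 1965.

\bibitem{BFPRT} C. Bardos, U. Frisch, W. Pauls, S. S. Ray and E. S. Titi, \emph{Entire solutions of hydrodynamical equations with exponential dissipation}, Comm. Math. Phys. 293 (2010).

\bibitem{Ba} G. K. Batchelor, \emph{On steady laminar flow with closed streamlines at large Reynolds number}, J. Fluid Mech. 1 (1956).

\bibitem{BH} A. Biswas and J. Hudson, \emph{Determining the viscosity of the Navier--Stokes equations from observations of finitely many modes}, arXiv:2211.15772.

\bibitem{BHOT} N. Boull\'e, D. Halikias, S. E. Otto and A. Townsend, \emph{A zero-one law for one-shot system identification}, arXiv:2607.15832.

\bibitem{BS} S. Boyd and S. S. Sastry, \emph{Necessary and sufficient conditions for parameter convergence in adaptive control}, Automatica 22 (1986).

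\bibitem{CHL} E. Carlson, J. Hudson and A. Larios, \emph{Parameter recovery and sensitivity analysis for the 2D Navier--Stokes equations via continuous data assimilation}, arXiv:1812.07646.

\bibitem{CF} P. Constantin and C. Foias, \emph{Navier--Stokes Equations}, University of Chicago Press, 1988.

\bibitem{CFM} P. Constantin, C. Foias and O. P. Manley, \emph{Effects of the forcing function spectrum on the energy spectrum in 2-D turbulence}, Phys. Fluids 6 (1994).

\bibitem{EHS} T. Elgindi, W. Hu and V. \v Sver\'ak, \emph{On 2d incompressible Euler equations with partial damping}, Comm. Math. Phys. 355 (2017).

\bibitem{FP} C. Foias and G. Prodi, \emph{Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2}, Rend. Sem. Mat. Univ. Padova 39 (1967).

\bibitem{FT} C. Foias and R. Temam, \emph{Gevrey class regularity for the solutions of the Navier--Stokes equations}, J. Funct. Anal. 87 (1989).

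\bibitem{FM} U. Frisch and R. Morf, \emph{Intermittency in nonlinear dynamics and singularities at complex times}, Phys. Rev. A 23 (1981).

\bibitem{Hay} W. K. Hayman, \emph{The local growth of power series: a survey of the Wiman--Valiron method}, Canad. Math. Bull. 17 (1974).

\bibitem{KY} N. Kishimoto and T. Yoneda, \emph{Characterization of three-dimensional Euler flows supported on finitely many Fourier modes}, arXiv:2110.08039.

\bibitem{Kr} R. H. Kraichnan, \emph{The structure of isotropic turbulence at very high Reynolds numbers}, J. Fluid Mech. 5 (1959).

\bibitem{Le} B. Ya. Levin, \emph{Lectures on Entire Functions}, American Mathematical Society, 1996.

\bibitem{Mar} C. Marchioro, \emph{An example of absence of turbulence for any Reynolds number}, Comm. Math. Phys. 105 (1986).

\bibitem{M} V. R. Martinez, \emph{Convergence analysis of a viscosity parameter recovery algorithm for the 2D Navier--Stokes equations}, arXiv:2110.11568.

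\bibitem{MSW} V. R. Martinez, S. Strikwerda and X. Wan, \emph{Excitation and identifiability in the 2D Navier--Stokes equations}, arXiv:2609.31230.

\bibitem{MS} L. D. Meshalkin and Ya. G. Sinai, \emph{Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid}, J. Appl. Math. Mech. 25 (1961).

\bibitem{NT} N. Nikov and L. Tolomeo, \emph{Gaussian measures under the Navier--Stokes and heat flows are mutually singular}, arXiv:2610.23591.

\bibitem{PWM} B. Pachev, J. P. Whitehead and S. A. McQuarrie, \emph{Concurrent multiparameter learning demonstrated on the Kuramoto--Sivashinsky equation}, SIAM J. Sci. Comput. 44 (2022).

\bibitem{PR} M. Passare and H. Rullg\aa rd, \emph{Amoebas, Monge--Amp\`ere measures, and triangulations of the Newton polytope}, Duke Math. J. 121 (2004).

\bibitem{Cyl} \emph{The rigidity of periodic solutions to Navier--Stokes equations with finite Fourier expansions}, preprint, arXiv:2612.27700.

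\bibitem{SR} L. M. Smith and W. C. Reynolds, \emph{The dissipation-range spectrum and the velocity-derivative skewness in turbulent flows}, Phys. Fluids A 3 (1991).

\bibitem{Te} R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, 1997.

\bibitem{TZ} J. Tian and B. Zhang, \emph{On solutions of the 2D Navier--Stokes equations with constant energy and enstrophy}, arXiv:1507.01142.

\bibitem{To} A. A. Townsend, \emph{On the fine-scale structure of turbulence}, Proc. Roy. Soc. London A 208 (1951).

\bibitem{Yu} V. I. Yudovich, \emph{Example of the generation of a secondary stationary or periodic flow when there is loss of stability of the laminar flow of a viscous incompressible fluid}, J. Appl. Math. Mech. 29 (1965).

\end{thebibliography}

\end{document}
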